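# One Surgery Allocation for All Risk Envelopes: Sharp Bounds for Identical Rooms

Claude

*Autonomous unpublished manuscript*

A risk enveloping measure bounds overtime at every probability level, but the best surgery allocation depends on which envelope is chosen. We ask whether a single allocation can serve all envelopes. We consider identical operating rooms, the CVaR-based enveloping measure, and envelopes with tail probabilities at least $\epsilon$. We determine the worst-case factor by which the time limit and the risk scale must be stretched. Let $\lambda(x)=\ln x/\ln\ln x$. For independent durations, the factor is asymptotic to $\lambda(\ln(1/\epsilon))$ when each room is evaluated separately, and to $\lambda(\ln\ln(1/\epsilon))$ when the last room to finish is evaluated. For arbitrarily dependent durations, the first factor is asymptotic to $\lambda(1/\epsilon)$ and the second is exactly $\epsilon^{-1/2}$. With independent durations and $I$ rooms, the same method shows that the best factor attainable simultaneously for the expectations of all monotone symmetric norms of the loads is asymptotic to $\lambda(\ln\ln I)$. This improves the $O(\log\log I)$ guarantee of Ibrahimpur and Swamy.

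*Key words:* risk measure; enveloping bound; surgery allocation; simultaneous approximation; stochastic load balancing

---

## 1. Introduction

A plan that performs well on an average day can perform poorly on a bad one. For this reason Chow et al. (2022) evaluate a decision by a risk enveloping measure, which controls a risk measure such as Conditional Value at Risk (CVaR) at all probability levels. Their work extends the envelope constraints of Xu et al. (2012) and applies the resulting criterion to the allocation of surgeries to operating rooms. The decision maker no longer selects a probability level, but must select an envelope function. We study how much this second choice matters.

As an illustration, take two rooms and three cases. Cases $a$ and $b$ last two hours each. Case $c$ lasts four hours with probability 0.1 and is cancelled otherwise. Table 1 shows that the preferred allocation depends on the level. The first allocation is nevertheless within a factor 1.5 of the best at every level.

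| Allocation | Mean | Mean of the worst 10% of outcomes |
|---|---|---|
| $\{a,c\},\{b\}$ | 2.4 | 6 |
| $\{a,b\},\{c\}$ | 4 | 4 |

**Table 1. Workload, in hours, of the riskier room.**

We call such an allocation *universal*, and we call the least factor that can always be guaranteed the *price of universality*. Table 2 gives our main results. They show that no constant factor is possible. They also show a reversal: evaluating the whole suite instead of each room lowers the price under independence, but raises it under dependence.

| | Each room separately | Last room to finish |
|---|---|---|
| Independent durations | $(1+o(1))\dfrac{\ln\ln(1/\epsilon)}{\ln\ln\ln(1/\epsilon)}$ | $(1+o(1))\dfrac{\ln\ln\ln(1/\epsilon)}{\ln\ln\ln\ln(1/\epsilon)}$ |
| Arbitrary joint distribution | $(1+o(1))\dfrac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$ | $\epsilon^{-1/2}$ |

**Table 2. Price of universality for identical rooms and tail probabilities in $[\epsilon,1]$, as $\epsilon\downarrow0$.**

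Solutions that approximate many objectives at once are well studied for deterministic loads (Azar et al. 2004, Goel and Meyerson 2006, Gupta et al. 2023). For independent random durations, Kleinberg et al. (2000) use the effective sizes of Hui (1988) to treat one overflow probability, and to approximate the expected makespan within a constant factor. Gupta et al. (2021) extend the latter result to unrelated machines.

The closest work is Ibrahimpur and Swamy (2022). On $I$ identical machines they find one assignment that is within $O(\log\log I)$ of optimal for the expectation of every monotone symmetric norm. They reduce the problem to vector scheduling with $O(\log I)$ coordinates. We also reduce to vector scheduling, but show that $O(\log\log I)$ coordinates suffice. We obtain the leading constant and a matching lower bound, and we cover CVaR at all levels down to $\epsilon$. We are not aware of earlier work on the prices in Table 2.

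Section 2 defines the problem and gives a balancing lemma. Sections 3 and 4 treat independent and dependent durations. Section 5 compares these results with the mean-covariance model of Chow et al. (2022).

**Notations:** A tilde marks a random quantity, and boldface marks vectors and matrices. We write $\lambda(x)=\ln x/\ln\ln x$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates; such a norm is monotone on nonnegative vectors. Proofs are in Appendix A.

## 2. Universal Allocations

An instance has $I$ identical open rooms and $J$ cases with nonnegative integrable durations $\tilde t_1,\dots,\tilde t_J$, not all zero. An allocation is a binary matrix $\boldsymbol y$ with $\sum_i y_{ij}=1$ for each $j$. The load of room $i$ is $\tilde L_i(\boldsymbol y)=\sum_j\tilde t_jy_{ij}$.

For a load $\tilde L\ge0$ and a tail probability $p\in(0,1]$, write

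$$C_p(\tilde L)=\min_{\nu\ge0}\left\{\nu+\frac{\mathbb E(\tilde L-\nu)^+}{p}\right\}=\max\left\{\mathbb E[\tilde\zeta\tilde L]:0\le\tilde\zeta\le\frac1p,\ \mathbb E\tilde\zeta=1\right\}.$$

This is $\mathrm{CVaR}_{1-p}$ of the position $-\tilde L$ (Rockafellar and Uryasev 2002). We study the *room criterion* and the *suite criterion*,

$$R_p(\boldsymbol y)=\max_iC_p(\tilde L_i(\boldsymbol y)),\qquad S_p(\boldsymbol y)=C_p\big(\max_i\tilde L_i(\boldsymbol y)\big).$$

Let $H$ be either criterion. Given a time limit $T\ge0$ and a non-increasing envelope function $\beta$, the enveloping measure of overtime is

$$\rho_\beta(T,\boldsymbol y)=\inf\{k>0:H_{\beta(\theta)}(\boldsymbol y)\le T+k\theta\ \ \forall\theta>0\},$$

with $\inf\emptyset=\infty$. For $H=R$, this is the objective of Problem (32) of Chow et al. (2022) under a known distribution. For $H=S$, it is the same measure applied to the overtime of the last room to finish.

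**Definition 1.** Let $\epsilon\in(0,1]$ and $\gamma\ge1$. An allocation $\boldsymbol y$ is *$\gamma$-universal down to $\epsilon$* if

$$\rho_\beta(\gamma T,\boldsymbol y)\le\gamma\,\rho_\beta(T,\boldsymbol y')$$

for every allocation $\boldsymbol y'$, every $T\ge0$, and every envelope $\beta$ with values in $[\epsilon,1]$. The *price of universality* of a class of instances is the infimum of the $\gamma$ for which every instance in the class has such an allocation.

Unless stated otherwise, a class includes all values of $I$ and $J$. Universality can be checked one level at a time.

**Proposition 1.** *An allocation $\boldsymbol y$ is $\gamma$-universal down to $\epsilon$ if and only if $H_p(\boldsymbol y)\le\gamma\min_{\boldsymbol y'}H_p(\boldsymbol y')$ for all $p\in[\epsilon,1]$.*

The logarithmic upper bounds all use the following lemma. Its bound holds for every room and does not depend on the number of rooms.

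**Lemma 1.** *Let $\mathbb Q$ be a probability measure on a space $\Xi$. Let $w_1,\dots,w_J:\Xi\to[0,1]$ be measurable, with $\sum_jw_j\le cI$ pointwise. For every $z>1$ there is an allocation such that*

$$\int z^{\sum_jw_jy_{ij}}\,d\mathbb Q\le2z\,e^{2cz},\qquad i=1,\dots,I.$$

The allocation is greedy. It uses a pessimistic estimator (Raghavan 1988), with each choice restricted to the better half of the rooms. When $\Xi$ has $d$ equally likely points, the lemma gives the $O(\lambda(d))$ bound known for vector scheduling (Harris and Srinivasan 2019, Im et al. 2019). To obtain leading constants we need the following refinement.

**Lemma 2.** *There are integers $b(d)=(1+o(1))\lambda(d)$ and numbers $h(d)=o(\lambda(d))$, as $d\to\infty$, with the following property. Suppose that $a_{jn}\in[0,1]$ and $\sum_ja_{jn}\le6I$ for each of at most $d$ indices $n$. Then there is an allocation in which, for every room and every $n$, the cases in the room split into at most $b(d)$ "heavy" cases and a set of "light" cases whose values $a_{jn}$ sum to at most $h(d)$.*

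We will bound the heavy cases without losing any constant. The constants lost in probability estimates then multiply only the lower-order term $h(d)$.

## 3. Independent Durations

**Theorem 1.** *For independent durations, as $\epsilon\downarrow0$, the price of universality is $(1+o(1))\lambda(\ln(1/\epsilon))$ under the room criterion and $(1+o(1))\lambda(\ln\ln(1/\epsilon))$ under the suite criterion.*

The suite criterion uses the maximum norm of the load vector $\tilde{\boldsymbol L}(\boldsymbol y)$. A hospital may also care about other norms, such as the total load of its five busiest rooms. Let $\Pi(I,\epsilon)$ be the infimum of the $\gamma$ such that every instance with $I$ rooms and independent durations has an allocation $\boldsymbol y$ with

$$C_p\big(f(\tilde{\boldsymbol L}(\boldsymbol y))\big)\le\gamma\,C_p\big(f(\tilde{\boldsymbol L}(\boldsymbol y'))\big)\tag{1}$$

for all allocations $\boldsymbol y'$, all $p\in[\epsilon,1]$, and all symmetric norms $f$.

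**Theorem 2.** *As $I\to\infty$, uniformly in $\epsilon\in(0,1]$,*

$$\Pi(I,\epsilon)=(1+o(1))\min\{I,\ \lambda(\ln\ln(I/\epsilon))\}.$$

The case $\epsilon=1$ is the setting of Ibrahimpur and Swamy (2022). Both theorems follow from Propositions 2–4 below.

### 3.1. Upper Bounds

For $q\ge1$ and a random variable $\tilde x\in[0,1]$, define the effective size $e_q(\tilde x)=q^{-1}\ln\mathbb Ee^{q\tilde x}\in[0,1]$. The next lemma is a version of the estimates of Kleinberg et al. (2000).

**Lemma 3.** *Let $\tilde x_j\in[0,1]$ be independent, with sum $\tilde s$, and let $A=\sum_je_q(\tilde x_j)$. Then $\mathbb P(\tilde s>A+r)\le e^{-qr}$ for $r\ge0$. If $A\ge2$, then $\mathbb P(\tilde s\ge1)>e^{-3q}$.*

For the room criterion, we use one coordinate each time the tail probability is halved.

**Proposition 2.** *For independent durations and the room criterion, there is a $(1+o(1))\lambda(\ln(1/\epsilon))$-universal allocation. The $o(1)$ term depends only on $\epsilon$.*

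For norms of the load vector, one coordinate suffices each time the tail probability is *squared*. Fix $q_0\ge1$ and an integer $N\ge0$, and put $q_n=2^nq_0$ for $n=0,\dots,N$. Interpret $\min\{t/0,1\}$ as $\mathbf 1_{\{t>0\}}$. The function

$$A_n(\tau)=\sum_je_{q_n}\big(\min\{\tilde t_j/\tau,1\}\big)$$

is continuous and non-increasing on $[0,\infty)$, and tends to zero. Set $\tau_n=0$ if $A_n(0)\le6I$. Otherwise choose $\tau_n>0$ with $5I\le A_n(\tau_n)\le6I$.

Let $\tilde v$ take the value $\tau_n$ with probability $2^{-n-1}e^{-3q_n}$, for $n=0,\dots,N$, and the value zero with the remaining probability. Probabilities are added when values coincide. Since $2^{n+1}\le e^{q_n}$,

$$\mathbb P(\tilde v\ge\tau_n)\ge e^{-4q_n}.\tag{2}$$

This one distribution gives a lower bound for every allocation, norm and level.

**Lemma 4.** *For independent durations and any allocation $\boldsymbol y'$, there is a vector $\tilde{\boldsymbol v}$ of $I$ independent copies of $\tilde v$, on an extended probability space, such that $f(\tilde{\boldsymbol v})\le f(\tilde{\boldsymbol L}(\boldsymbol y'))$ for every symmetric norm $f$.*

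To match this bound, we remove the largest realized durations from each room and compare what remains with $\tilde v$. Separating the largest summands is a classical device in tail inequalities; see Klass and Nowicki (2000).

**Proposition 3.** *Suppose the durations are independent.*

*(a) Some allocation satisfies (1) with $\gamma=(1+o(1))\lambda(\ln\ln(I/\epsilon))$, as $I/\epsilon\to\infty$.*

*(b) For the suite criterion, some allocation is $(1+o(1))\lambda(\ln\ln(1/\epsilon))$-universal. The $o(1)$ term depends only on $\epsilon$.*

**Remark:** For finitely supported durations, these allocations can be computed with polynomially many arithmetic operations and evaluations of $\exp$ and $\ln$, counting $\epsilon$ as part of the input. The thresholds in Proposition 2 are found by doubling. Those in Proposition 3 are found by bisection, since $A_n$ is $J$-Lipschitz in $\ln\tau$. One pass of the greedy rule then gives the allocation.

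### 3.2. Lower Bounds

The hard instances have one coordinate for each set of $B$ case types, as in vector scheduling reductions (Chekuri and Khanna 2004). We turn each coordinate into a rare complication with its own duration and probability. Any one complication can be spread over the rooms, but they cannot all be spread at once.

**Proposition 4.** *For integers $B\ge3$ there are numbers $Q_1(B)$ and $Q_2(B)$ such that $\ln\ln Q_1(B)$ and $\ln\ln\ln Q_2(B)$ are at most $(1+o(1))B\ln B$, and the following quantities are at least $(B-2)/(1+10/B)$:*

*(a) the price for independent durations under the room criterion, if $1/\epsilon\ge Q_1(B)$;*

*(b) the price for independent durations under the suite criterion, if $1/\epsilon\ge Q_2(B)$;*

*(c) $\Pi(I,\epsilon)$, if $I\ge B$ and $I/\epsilon\ge Q_2(B)$.*

The two criteria differ for a simple reason. Putting $B$ cases with the same complication in one room makes that room about $B$ times more likely to see it, which the room criterion detects. The probability of a complication *somewhere* in the suite does not change. The suite criterion detects the full factor $B$ only at the much smaller probability that all $B$ complications occur together. Fewer such levels fit in $[\epsilon,1]$.

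## 4. Dependent Durations

We now allow any joint distribution. It is still known when the allocation is chosen.

**Theorem 3.** *For arbitrarily dependent durations:*

*(a) the price of universality under the room criterion is $(1+o(1))\lambda(1/\epsilon)$ as $\epsilon\downarrow0$;*

*(b) the price under the suite criterion is exactly $\epsilon^{-1/2}$ for every $\epsilon\in(0,1]$, and every minimizer of $S_{\sqrt\epsilon}$ is $\epsilon^{-1/2}$-universal.*

Each lower bound uses only two probability levels. Part (b) shows that, for the suite criterion under dependence, no rule has a better worst-case guarantee than optimizing CVaR at the single level $\sqrt\epsilon$.

## 5. Mean-Covariance Information

In their surgery model, Chow et al. (2022) take the worst case over all distributions with a given mean vector $\boldsymbol\mu\ge\boldsymbol0$ and covariance matrix $\boldsymbol\Sigma$. If the load of a room has mean $m$ and standard deviation $s$, its worst-case $C_p$ is $m+s\sqrt{(1-p)/p}$ (Chen et al. 2011). We use this value in the room criterion. Each room is then described by two numbers, and the gradual growth in Table 2 disappears.

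**Proposition 5.** *Under mean-covariance ambiguity, if all entries of $\boldsymbol\Sigma$ are nonnegative, one allocation is $5$-universal for the room criterion for all $\epsilon>0$. If negative entries are allowed, the price is infinite for every $\epsilon<1$.*

## 6. Concluding Remarks

We have determined how well one allocation can serve all CVaR envelopes above a given tail probability. For independent durations the price is unbounded but grows very slowly, and a greedy rule attains it asymptotically. Under dependence, the choice of envelope matters much more.

The results assume identical rooms, a given number of open rooms and no assignment costs, and the time limit is stretched along with the risk scale. The $o(1)$ terms decay slowly, so the logarithmic formulas describe growth rates and are not numerical guarantees at customary values of $\epsilon$.

## Appendix A: Proof of statements

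The functional $C_p$ is law invariant, monotone, positively homogeneous and subadditive. Its two formulas also give the following facts for $\tilde L\ge0$.

- **(F1)** $\mathbb E\tilde L\le C_p(\tilde L)\le\mathbb E\tilde L/p$, with equality on the right if $\mathbb P(\tilde L>0)\le p$.
- **(F2)** $C_p(\tilde L)$ is non-increasing in $p$, and $pC_p(\tilde L)$ is non-decreasing.
- **(F3)** $C_p(\tilde L)\ge t\min\{1,\mathbb P(\tilde L\ge t)/p\}$ for $t\ge0$, and $\mathbb E(\tilde L-C_p(\tilde L))^+\le pC_p(\tilde L)$.
- **(F4)** $C_p(\tilde L)\le q^{-1}\ln(\mathbb Ee^{q\tilde L}/p)$ for $q>0$, by Jensen's inequality under the density $\tilde\zeta$.

We also use *merging*: replacing two nonnegative coordinates $(a,b)$ by $(a+b,0)$ cannot decrease a symmetric norm. This holds because $(a,b)$ is a convex combination of $(a+b,0)$ and $(0,a+b)$.

### Proof of Proposition 1

Suppose the levelwise inequality holds. If $k$ is feasible in the definition of $\rho_\beta(T,\boldsymbol y')$, then $\gamma k$ is feasible in that of $\rho_\beta(\gamma T,\boldsymbol y)$.

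Conversely, take $\beta\equiv p$ and $T=H_p(\boldsymbol y')$. Then $\rho_\beta(T,\boldsymbol y')=0$, so $H_p(\boldsymbol y)\le\gamma T+\theta$ for every $\theta>0$. Q.E.D.

### Proof of Lemma 1

Let $a=2(z-1)/I$. Place the cases in order. After $j$ placements, let $W_i$ be the sum of the functions placed in room $i$, and define

$$\Phi_i=\int z^{W_i}\exp\Big(a\sum_{j'>j}w_{j'}\Big)\,d\mathbb Q.$$

Initially $\Phi_i\le e^{2cz}$. At each step, consider the $\lceil I/2\rceil$ rooms with the smallest $\Phi_i$. Place the next case in the one that minimizes the new value of $\sum_i\Phi_i$.

Suppose that a case with function $w$ were instead placed uniformly at random among these rooms. Each $z^{W_i}$ would be multiplied, pointwise and in expectation, by at most

$$1+\frac2I(z^w-1)\le1+aw\le e^{aw}.$$

The exponential factor in $\Phi_i$ is divided by $e^{aw}$. Hence the greedy choice does not increase $\sum_i\Phi_i$.

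Before the placement, the chosen room has $\Phi_i$ at most twice the average, hence at most $2e^{2cz}$. The placement multiplies it by at most $z$, and no other $\Phi_i$ increases. Thus $\Phi_i\le2ze^{2cz}$ throughout. The final value of $\Phi_i$ is the required integral. Q.E.D.

### Proof of Lemma 2

By adding zero coordinates, assume that there are exactly $d\ge16$ indices. Put $D=\ln\ln d$ and $z=(\ln d)/D^2>1$. Call case $j$ heavy for $n$ if $a_{jn}>1/D$. Give each case the $2d$ coordinates

$$\mathbf 1_{\{a_{jn}>1/D\}}\qquad\text{and}\qquad Da_{jn}\mathbf 1_{\{a_{jn}\le1/D\}}.$$

They lie in $[0,1]$, and each sums over the cases to at most $6DI$. Apply Lemma 1 with the uniform measure on these coordinates. In each room, every coordinate sums to at most

$$b(d)=\left\lceil\frac{\ln(4dz)+12Dz}{\ln z}\right\rceil=(1+o(1))\lambda(d).$$

Take $h(d)=b(d)/D$. Q.E.D.

### Proof of Lemma 3

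Independence gives $\mathbb Ee^{q\tilde s}=e^{qA}$, so the first claim is Markov's inequality.

Let $\pi=\mathbb P(\tilde s\ge1)$. The first partial sum to reach 1 is less than 2. Given the index at which this happens, the remaining sum is independent of the earlier terms and stochastically at most $\tilde s$. By induction, $\mathbb P(\tilde s\ge2n-1)\le\pi^n$ for all $n\ge0$. If $\pi\le e^{-3q}$, then

$$e^{qA}\le\sum_{n\ge0}e^{q(2n+1)}\pi^n\le\frac{e^q}{1-e^{-1}}<e^{2q},$$

so $A<2$. Q.E.D.

### Proof of Proposition 2

Write $R_p^*=\min_{\boldsymbol y}R_p(\boldsymbol y)>0$. For $0\le n\le\log_2(1/\epsilon)$, put $p_n=2^{-n}$ and $q_n=1+\frac13\ln(1/p_n)$, and define

$$a_{jn}(\tau)=\max\left\{e_{q_n}\big(\min\{\tilde t_j/\tau,1\}\big),\ \frac{\mathbb E(\tilde t_j-\tau)^+}{p_n\tau}\right\}.$$

Suppose $\tau\ge e^3R^*_{p_n}$, and consider a room with load $\tilde L$ in an allocation optimal at level $p_n$. Its effective sizes sum to less than 2. Otherwise Lemma 3 gives $\mathbb P(\tilde L\ge\tau)>e^{-3}p_n$, and (F3) gives $C_{p_n}(\tilde L)>R^*_{p_n}$. Summing over the same room, (F3) also gives

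$$\sum_j\mathbb E(\tilde t_j-\tau)^+\le\mathbb E(\tilde L-\tau)^+\le p_n\tau.$$

Hence $a_{jn}(\tau)\le1$ for every $j$, and $\sum_ja_{jn}(\tau)\le3I$.

Start at $\tau=\max_j\mathbb E\tilde t_j\le R^*_{p_n}$ and double $\tau$ until these two conditions hold. This gives $\tau_n\le2e^3R^*_{p_n}$. Apply Lemma 2 to the numbers $a_{jn}(\tau_n)$, with $d=\lfloor\log_2(1/\epsilon)\rfloor+1$, and write $b=b(d)$, $h=h(d)$.

Fix a room and $p\in[\epsilon,1]$, and choose $n$ with $p_n/2<p\le p_n$. We split the load into three parts.

- Each heavy case has $C_p(\tilde t_j)\le R_p^*$, so together they contribute at most $bR_p^*$.
- Since $\ln(1/p)\le3q_n$, (F4) bounds the contribution of the light terms $\min\{\tilde t_j,\tau_n\}$ by $(h+3)\tau_n$.
- By (F1), the light terms $(\tilde t_j-\tau_n)^+$ contribute at most $2h\tau_n$.

As $R^*_{p_n}\le R^*_p$, the total is at most $(b+6e^3(h+1))R_p^*$. This factor is $(1+o(1))\lambda(\ln(1/\epsilon))$. Q.E.D.

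### Proof of Lemma 4

Create $I$ slots. Independently of one another and of the durations, give each slot type $n\in\{0,\dots,N\}$ with probability $2^{-n-1}$, and no type otherwise. A slot of type $n$ with $\tau_n>0$ is *waiting*. For the other slots, set the corresponding entry of $\tilde{\boldsymbol v}$ to zero.

Define the $n$-size of a group of cases as the sum of $e_{q_n}(\min\{\tilde t_j/\tau_n,1\})$ over the group. Scan the rooms of $\boldsymbol y'$, adding cases one at a time to a current group. As soon as its $n$-size reaches 2 for the type $n$ of some waiting slot, give the group to one such slot, which stops waiting, and begin a new group. At the end of each room, discard the current group.

Every waiting slot receives a group. Indeed, suppose one of type $n$ does not. Then each of the fewer than $I$ assigned groups has $n$-size below 3, and each of the at most $I$ discarded groups has $n$-size below 2. This contradicts $A_n(\tau_n)\ge5I$.

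Conditional on the types, the groups are fixed and disjoint. By Lemma 3, a group given to a slot of type $n$ has total duration at least $\tau_n$ with probability greater than $e^{-3q_n}$. Use an independent coin to select a subevent of probability exactly $e^{-3q_n}$. Set the slot's entry to $\tau_n$ on this subevent, and to zero otherwise.

The entries are independent copies of $\tilde v$. Each is at most the duration of its group, and each group lies within one room. Merging and monotonicity give the claim. Q.E.D.

### Proof of Proposition 3

We will choose $q_0$ and $N$ so that

$$8q_N\ge\ln(I/\epsilon).\tag{3}$$

Apply Lemma 2 with $d=N+1$ and $a_{jn}=e_{q_n}(\min\{\tilde t_j/\tau_n,1\})$. Let $\tilde L_i$ be the resulting loads. Put $h=h(d)$, $g=h+9$ and $B=b(d)+\lfloor g\rfloor$.

Fix an allocation $\boldsymbol y'$, a level $p\in[\epsilon,1]$, and a symmetric norm normalized by $f(1,0,\dots,0)=1$. Then $\|\cdot\|_\infty\le f\le\|\cdot\|_1$. Write $Z=C_p(f(\tilde{\boldsymbol L}(\boldsymbol y')))$.

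*Decomposition.* Let $\tilde s_{in}$ be the sum of $\min\{\tilde t_j/\tau_n,1\}$ over the cases in room $i$ that are light for $n$. Lemma 3 gives

$$\mathbb P(\tilde s_{in}>g-1)\le e^{-8q_n}.\tag{4}$$

Let $\tilde r_i$ be the load left after the $B$ largest realized durations in room $i$ are removed. If $\tilde s_{in}\le g$, then at most $\lfloor g\rfloor$ light durations exceed $\tau_n$, and the other light durations sum to at most $g\tau_n$. There are at most $b(d)$ heavy cases. Hence

$$\tilde s_{in}\le g\quad\Longrightarrow\quad\tilde r_i\le g\tau_n.\tag{5}$$

Let $F_i=\{\tilde s_{iN}>g\}$ and $\tilde u_i=\tilde r_i\mathbf 1_{F_i^c}/g$. Let $\tilde m_i$ be the largest duration in room $i$, or zero if the room is empty. Then

$$\tilde L_i\le B\tilde m_i+g\tilde u_i+\tilde L_i\mathbf 1_{F_i}.\tag{6}$$

*The first term.* The nonzero entries of $\tilde{\boldsymbol m}$ are durations of distinct cases. Merging gives $f(\tilde{\boldsymbol m})\le f(\tilde{\boldsymbol L}(\boldsymbol y'))$, so $C_p(f(\tilde{\boldsymbol m}))\le Z$.

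*The second term.* By (5), $\tilde u_i\le\tau_N$. If $\tau_0\le x<\tau_N$, choose $n$ with $\tau_n\le x<\tau_{n+1}$. Then (4), (5) and (2) give

$$\mathbb P(\tilde u_i>x)\le e^{-8q_n}=e^{-4q_{n+1}}\le\mathbb P(\tilde v>x).$$

Thus $\tilde u_i$ is stochastically at most $\tau_0+\tilde v$. The $\tilde u_i$ are independent, so Lemma 4 yields

$$C_p(f(\tilde{\boldsymbol u}))\le\tau_0f(\boldsymbol1)+C_p(f(\tilde{\boldsymbol v}))\le\tau_0f(\boldsymbol1)+Z.$$

*The third term.* On $F_i$, the sum $\tilde s_{iN}$ exceeds $g-1$ even if the term of a given case $j$ is omitted. The latter event is independent of $\tilde t_j$. By (4), $\mathbb E[\tilde t_j\mathbf 1_{F_i}]\le e^{-8q_N}\mathbb E\tilde t_j$. Since $\sum_j\mathbb E\tilde t_j\le IZ$, (F1) and (3) give

$$C_p\Big(\sum_i\tilde L_i\mathbf 1_{F_i}\Big)\le\frac{e^{-8q_N}}{\epsilon}\,IZ\le Z.$$

Combining these bounds in (6),

$$C_p(f(\tilde{\boldsymbol L}))\le(B+g+1)Z+g\tau_0f(\boldsymbol1).\tag{7}$$

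For (a), take $q_0=1$ and $N=\lceil\log_2\ln(I/\epsilon)\rceil$, so that (3) holds. By (2) and Jensen's inequality,

$$\tau_0f(\boldsymbol1)\le e^4f(\mathbb E\tilde{\boldsymbol v})\le e^4\,\mathbb Ef(\tilde{\boldsymbol v})\le e^4Z.$$

For (b), take $f=\|\cdot\|_\infty$, $q_0=\max\{1,\frac14\ln I\}$ and $N=\lceil\log_2\ln(1/\epsilon)\rceil$. Then $8q_N\ge4q_0+4\cdot2^N$, so (3) holds. Also

$$\mathbb P\big(\max_i\tilde v_i\ge\tau_0\big)\ge1-(1-e^{-4q_0})^I\ge e^{-4},$$

so again $\tau_0f(\boldsymbol1)\le e^4Z$.

In both cases (7) gives the factor $b(d)+O(h+1)=(1+o(1))\lambda(N+1)$, which is the stated bound. Q.E.D.

### Proof of Proposition 4

*Construction.* Let $I\ge B$. Take $4B^2$ types with $\lfloor I/B\rfloor$ cases of each type, so that $2BI\le J\le4BI$. List the sets of $B$ types as $\mathcal A_1,\dots,\mathcal A_d$, where $d=\binom{4B^2}{B}\le(4eB)^B$.

Put $G=B^3$ and $s_n=G^n$. We will choose probabilities with $\pi_{n+1}\le\pi_n/(2G)$. Define

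$$\tilde t_j=\sum_{n:\ \mathrm{type}(j)\in\mathcal A_n}s_n\tilde\xi_{jn},$$

where the $\tilde\xi_{jn}$ are independent Bernoulli variables with means $\pi_n$.

Fix any allocation $\boldsymbol y$. It contains at least $(J-I(B-1))/B\ge I$ disjoint groups of $B$ cases, each within one room. The types in each group lie in some $\mathcal A_n$. Fix an $n$ that serves at least $I/d$ groups, and call these groups *exposed*.

At most $I$ cases have a type in $\mathcal A_n$. Let $\boldsymbol y'$ put them in distinct rooms, and place the remaining cases so that each room has at most $4B$ cases. The terms with index below $n$ add at most $8Bs_n/G$ to a room. Hence

$$\tilde L_i(\boldsymbol y')\le s_n\tilde\xi_i+\frac{8s_n}{B^2}+\tilde w_i,\qquad\sum_i\mathbb E\tilde w_i\le I\sum_{l>n}s_l\pi_l\le2IGs_n\pi_{n+1}.\tag{8}$$

Here $\tilde\xi_i$ is zero or Bernoulli with mean $\pi_n$, and $\tilde w_i\ge0$ collects the terms with index above $n$.

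*Room criterion.* Take $I=B$, $\pi_l=G^{-2l}$ and $p=B\pi_n$. The index-$n$ terms of an exposed group have a sum with mean $ps_n$, and this sum is positive with probability at most $p$. By (F1), $R_p(\boldsymbol y)\ge s_n$. By (8),

$$R_p(\boldsymbol y')\le s_n\left(\frac1B+\frac8{B^2}+\frac2G\right)\le\frac{s_n}B\left(1+\frac{10}B\right).$$

This proves (a) with $Q_1=G^{2d}$.

*Suite criterion.* For any $I\ge B$, take $\pi_l=(IG)^{-(B+2)^l}$ and $p=\pi_n^B$. An exposed group lasts at least $Bs_n$ with probability at least $p$, so $S_p(\boldsymbol y)\ge Bs_n$. Since $\pi_{n+1}\le p(IG)^{-2}$, (8) gives $S_p(\boldsymbol y')\le s_n(1+10/B)$. The level $p$ is admissible whenever

$$1/\epsilon\ge(IG)^{B(B+2)^d}.\tag{9}$$

*Expected norms.* Take $\pi_l=(dG)^{-(B+2)^l}$, and suppose that $I\ge I_0:=2dB\pi_d^{-B}$. Let $\ell=\lfloor I\pi_n^B/(2d)\rfloor\ge B$, and let $f$ be the sum of the $\ell$ largest absolute coordinates.

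Count the exposed groups in which all $B$ variables $\tilde\xi_{jn}$ equal 1. This count is binomial with mean at least $2\ell$. By Chebyshev's inequality, it is at least $\ell$ with probability at least $1-2/B$. Any $\ell$ groups occupy at most $\ell$ rooms, so

$$\mathbb Ef(\tilde{\boldsymbol L}(\boldsymbol y))\ge(B-2)\ell s_n.$$

On the other hand, $\ell\ge I\pi_n^B/(4d)$ and $\pi_{n+1}\le\pi_n^B(dG)^{-2}$. Thus (8) gives

$$\mathbb Ef(\tilde{\boldsymbol L}(\boldsymbol y'))\le\ell s_n\left(1+\frac8{B^2}+\frac8{dG}\right)\le\ell s_n\left(1+\frac{10}B\right).$$

*Conclusion.* Set $Q_2=I_0(I_0G)^{B(B+2)^d}$. Part (b) follows from the suite construction with $I=B$. For (c), use the expected norm construction if $I\ge I_0$. If $I<I_0$, then $I/\epsilon\ge Q_2$ implies (9), and the suite construction applies.

Finally, $\ln Q_1$ and $\ln\ln Q_2$ are $O(d\ln B)$, while $\ln d\le B\ln(4eB)$. Q.E.D.

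### Proof of Theorems 1 and 2

The upper bounds are Propositions 2 and 3, together with the bound

$$f(\tilde{\boldsymbol L}(\boldsymbol y))\le\sum_j\tilde t_j\le If(\tilde{\boldsymbol L}(\boldsymbol y')),$$

which holds for any two allocations and any normalized symmetric norm.

For the lower bounds, fix $\eta\in(0,1)$. If $B\le(1-\eta)\lambda(x)$ and $x$ is large, then $B\ln B\le(1-\eta)\ln x$. Hence parts (a) and (b) of Proposition 4 apply for small $\epsilon$ with $B=\lfloor(1-\eta)\lambda(x)\rfloor$, where $x=\ln(1/\epsilon)$ and $x=\ln\ln(1/\epsilon)$, respectively. Part (c) applies for large $I$ and every $\epsilon$ with

$$B=\min\{I,\ \lfloor(1-\eta)\lambda(\ln\ln(I/\epsilon))\rfloor\}.$$

In each case $B\to\infty$. Let $\eta\downarrow0$. Q.E.D.

### Proof of Theorem 3(a)

*Upper bound.* Let $N=\lceil\ln^2(1/\epsilon)\rceil$ and $p_n=\epsilon^{n/N}$ for $n=1,\dots,N$. Consecutive levels have ratio $1+o(1)$. By (F2), it suffices to prove the bound at these levels.

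For each $n$, fix an allocation that minimizes $R_{p_n}$, and let $\tau_n>0$ be its value. If case $j$ lies in a room of this allocation with load $\tilde L$, define

$$\tilde w_{jn}=\frac{\tilde t_j}{\max\{\tilde L,\tau_n\}},\qquad\tilde r_{jn}=\tilde t_j-\tau_n\tilde w_{jn}\ge0,\qquad a_{jn}=\frac{\mathbb E\tilde r_{jn}}{p_n\tau_n}.$$

Within that room, the $\tilde w_{jn}$ sum to at most 1 and the $\tilde r_{jn}$ sum to $(\tilde L-\tau_n)^+$. By (F3), the $a_{jn}$ also sum to at most 1.

Let $\Omega$ be the sample space, and apply Lemma 1 with $c=1$ on $\{1,\dots,N\}\times(\Omega\cup\{*\})$. The first coordinate is uniform. The second is independent of it and has law $\frac12\mathbb P+\frac12\delta_*$. The function of case $j$ equals $\tilde w_{jn}(\omega)$ at $(n,\omega)$ and $a_{jn}$ at $(n,*)$. With $K=4Nze^{2z}$, the resulting allocation satisfies

$$\mathbb Ez^{\sum_j\tilde w_{jn}y_{ij}}\le K,\qquad z^{\sum_ja_{jn}y_{ij}}\le K$$

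for all $i$ and $n$. Apply (F4) to the terms $\tau_n\tilde w_{jn}$ and (F1) to the terms $\tilde r_{jn}$. This gives

$$C_{p_n}(\tilde L_i(\boldsymbol y))\le\tau_n\,\frac{\ln(1/\epsilon)+2\ln K}{\ln z}.$$

For $z=\lambda(1/\epsilon)$, we have $\ln K=o(\ln(1/\epsilon))$ and $\ln z=(1+o(1))\ln\ln(1/\epsilon)$, as required.

*Lower bound.* Let $B\ge2$ and $I=2B^2$. The cases are the cells of an $I\times I$ array. Their durations are the sum of two independent components.

1. One row is chosen uniformly, and each of its cells receives duration 1.
2. With probability $\delta=(BI)^{-2}$, every row independently chooses one of its cells uniformly, and each chosen cell receives duration $s=BI$.

Allocating by columns gives $R_{1/I}\le1+I\delta s=1+1/B$. Allocating by rows gives $R_p\le I+s=s(1+1/B)$ at every level.

Any allocation $\boldsymbol y$ has a room with at least $I$ cells. If $B$ of them lie in one row, then $R_{1/I}(\boldsymbol y)\ge B$.

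Otherwise, greedily form $B$ disjoint sets of rows, each containing at least $B$ and fewer than $2B$ cells of this room. Given that the second component occurs, each set chooses a cell of the room with probability at least $1-e^{-B/I}\ge1/(3B)$, independently of the other sets. Hence $R_p(\boldsymbol y)\ge Bs$ at $p=\delta(3B)^{-B}$.

The price is therefore at least $B/(1+1/B)$ whenever $\epsilon\le p$. Since $\ln(1/p)=(1+o(1))B\ln B$, we may take $B=(1-o(1))\lambda(1/\epsilon)$. Q.E.D.

### Proof of Theorem 3(b)

*Upper bound.* Let $\boldsymbol y$ minimize $S_{\sqrt\epsilon}$. By (F2), for all $\boldsymbol y'$ and $p\in[\epsilon,1]$,

$$S_p(\boldsymbol y)\le\max\{p/\sqrt\epsilon,\ \sqrt\epsilon/p\}\,S_p(\boldsymbol y')\le\epsilon^{-1/2}S_p(\boldsymbol y').$$

*Lower bound.* Fix $\epsilon$, let $I\to\infty$, and put $\Lambda=\lambda(I)$. The cases are again the cells of an $I\times I$ array. Let $\tilde{\boldsymbol X}$ be a binary array in which every row independently marks one uniform cell. Let $\tilde{\boldsymbol Y}$ do the same for columns. Let $E$ be an event of probability $\epsilon$. Take these three objects independent, and let the durations be

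$$\tilde{\boldsymbol X}+\epsilon^{-1/2}\mathbf 1_E\tilde{\boldsymbol Y}.$$

Let $\tilde M$ be the largest occupancy when $I$ balls are thrown uniformly into $I$ bins. Since $\mathbb E\Lambda^{\tilde M}\le Ie^\Lambda$, (F4) gives $\mathbb E\tilde M\le C_\epsilon(\tilde M)\le(1+o(1))\Lambda$. Allocating by rows and by columns, respectively, shows that

$$\min_{\boldsymbol y'}S_1(\boldsymbol y')\le(1+o(1))\sqrt\epsilon\,\Lambda,\qquad\min_{\boldsymbol y'}S_\epsilon(\boldsymbol y')\le(1+o(1))\Lambda.\tag{10}$$

Fix $\eta\in(0,1)$ and put $B=\lfloor(1-\eta)\Lambda\rfloor$. We claim that, for every allocation, one of the two arrays puts at least $B$ marks in some room with probability $1-o(1)$. The error term is uniform over allocations.

Suppose first that some room has at least $I\ln I$ cells. Its number of $\tilde{\boldsymbol X}$-marks has mean at least $\ln I\ge2B$ and variance at most its mean. Chebyshev's inequality proves the claim.

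Now suppose that every room has fewer than $I\ln I$ cells. Call a row or column *crowded* for a room if it contains more than $I^{2/3}$ cells of that room. Each room has at most $I^{1/3}\ln I$ crowded rows, and at most that many crowded columns. Thus at most $I^{5/3}\ln^2I=o(I^2)$ cells lie in both a crowded row and a crowded column of their own room.

By the symmetry of the claim, we may assume that at least $I^2/3$ cells lie in rows that are not crowded for their room. Then at least $I/(6\ln I)$ rooms contain at least $I/6$ such cells each.

For each of these rooms, greedily form $B$ disjoint sets of uncrowded rows, each containing at least $I/(12B)$ cells of the room. This is possible for large $I$, since $I^{2/3}\le I/(12B)$. Each set marks a cell of the room with probability at least $1-e^{-1/(12B)}\ge1/(13B)$. The room therefore receives at least $B$ marks with probability at least

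$$(13B)^{-B}\ge I^{-1+\eta/2}.$$

When balls choose bins independently, with possibly different distributions, the occupancies $\tilde W_i$ are negatively associated (Dubhashi and Ranjan 1998). In particular, $\mathbb P(\tilde W_i<B\ \forall i)\le\prod_i\mathbb P(\tilde W_i<B)$. Treating rows as balls and rooms as bins, the probability that no room receives $B$ marks is at most $\exp(-I^{\eta/2}/(6\ln I))=o(1)$. This proves the claim.

If the claim holds for $\tilde{\boldsymbol X}$, then $S_1(\boldsymbol y)\ge(1-o(1))B$. If it holds for $\tilde{\boldsymbol Y}$, the density $\mathbf 1_E/\epsilon$ gives $S_\epsilon(\boldsymbol y)\ge(1-o(1))\epsilon^{-1/2}B$. By (10), the ratio at one of the two levels is at least $(1-\eta-o(1))\epsilon^{-1/2}$. Let $I\to\infty$ and then $\eta\downarrow0$. Q.E.D.

### Proof of Proposition 5

Let $m^*$ be the minimum over allocations of the largest room mean. Let $s^*$ be the corresponding minimum for the standard deviation. Start from an allocation that attains $s^*$. If $m^*=0$, it is optimal at every level, so assume $m^*>0$.

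Each case has mean at most $m^*$. From each room, remove groups with total mean in $[m^*,2m^*)$ until the remainder has mean below $m^*$. The total mean is at most $Im^*$, so at most $I$ groups are removed. Return them to the rooms, at most one to each.

Every room now has mean at most $3m^*$. Since the covariances are nonnegative, each group and each remainder has standard deviation at most $s^*$. Every room therefore has standard deviation at most $2s^*$. With $\kappa=\sqrt{(1-p)/p}$, the criterion is at most $3m^*+2\kappa s^*$. Every allocation has criterion at least $\max\{m^*,\kappa s^*\}$, which gives the factor 5.

For the second claim, take $I\ge2$ cases of mean 1, with $\boldsymbol\Sigma=M^2(\mathrm{Id}-\boldsymbol1\boldsymbol1^T/I)$. Putting all cases in one room gives the value $I$ at every level, which is $I$ times the optimum at $p=1$. Every other allocation has a room with variance at least $M^2/2$. For large $M$, its ratio at $p=\epsilon$ also exceeds $I$. Since $I$ is arbitrary, the price is infinite. Q.E.D.
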